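\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=26mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{TV}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The computational limits of robust label shift quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\eps$ of the target data is contaminated, Maximum Likelihood Label Shift has an error of order $\sqrt\eps$, whereas an exhaustive search attains order $\eps$. We study this gap in the statistical query model, for a large number $k$ of classes. With slightly fewer than $k^{3/2}$ observations, maximum likelihood is optimal: no efficient estimator improves on $\sqrt\eps$ in total variation, and the tolerable contamination level is the square of the class separation. Under a conjecture on planted satisfiability, this holds for all polynomial-time algorithms. With polynomially many observations and a fixed separation, the error $\eps^{1-\gamma}$ is attainable for every $\gamma>0$, uniformly in $k$, from higher-order confusion matrices at suitably chosen priors. Finally, no polynomial budget attains the order $\eps$, even for well-separated classes.
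\end{abstract}

\section{Introduction}

A classifier is often deployed on a population whose class proportions differ from those seen in training, and which contains observations belonging to no class at all.
\begin{example}
A predictor has been trained to recognize several thousand species on photographs. It is used at a new site to estimate their abundances. One photograph in a hundred shows something else. Related species are hard to tell apart, so these few photographs may move the estimate by much more than one percent. We would like to know how much of this amplification a better algorithm could avoid.
\end{example}
Formally, the covariate has distribution $Q_i$ given the label $i\in[k]$, in both the source and the target domain. The target covariates then follow $P_{\beta^*}=\sum_i\beta^*_iQ_i$. Label shift quantification is the estimation of $\beta^*$ from unlabeled target data. The main methods are Black Box Shift Estimation (BBSE) \cite{lipton}, which inverts a confusion matrix, feature matching \cite{dussap}, and Maximum Likelihood Label Shift (MLLS) \cite{saerens,alexandari,garg}.

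Lecestre \cite{lecestre} proved that MLLS is robust, using the fact that the maximum likelihood estimator on a convex model is a $\rho$-estimator \cite{baraud}. With $n$ observations and contamination level $\eps$, the bound of \cite{lecestre} is
\begin{equation}\label{eq:lecestre}
\|\hat\beta-\beta^*\|_1\lesssim\frac1{\Delta^*}\Big(\sqrt\eps+\sqrt{k\log(n/k)/n}\Big),
\end{equation}
where $\Delta^*$ is the smallest total variation distance between two mixtures of disjoint sets of classes. Recent work gives the sharp Hellinger rate for mixtures of known densities \cite{ratio} and minimum distance estimators with Hellinger guarantees \cite{comptonli}. The square root of $\eps$ is inherent to any analysis through the Hellinger distance.

It is not inherent to the statistical problem. The estimator of Yatracos \cite{yatracos} replaces $\sqrt\eps$ by $\eps$, but it requires an optimization over all halfspaces of $\mathbb R^k$. The bias of BBSE is also linear in $\eps$, but it is multiplied by the norm of an inverse confusion matrix, which $\Delta^*$ does not control. We therefore ask whether the square root in (\ref{eq:lecestre}) is a weakness of MLLS or the price of tractability. We answer in the statistical query model \cite{kearns,fgrvx}, with three results.
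\begin{itemize}
\item For $n\le k^{3/2-\eta}$, \emph{MLLS is optimally robust}. The best total variation error of an efficient estimator is of order $\sqrt\eps$. Efficient estimators tolerate a contamination of order $(\Delta^*)^2$ and no more, whereas an exhaustive search tolerates order $\Delta^*$ (Theorem \ref{th:barrier}).
\item For fixed $\Delta^*$ and any $\gamma>0$, \emph{polynomially many queries and observations give the error $O(\eps^{1-\gamma})$}, with a constant independent of $k$ (Theorem \ref{th:upper}).
\item \emph{No polynomial budget gives the error $O(\eps)$}, even when $\Delta^*\ge1/40$. A factor $\exp(c\sqrt{\log(1/\eps)})$ is unavoidable (Theorem \ref{th:gap}).
\end{itemize}
We know of no earlier computational lower bound for this problem, and of no earlier query-efficient bound that improves the exponent $1/2$ in terms of $\Delta^*$ alone.

The closest lower bounds concern robust estimation of Gaussian distributions, where Diakonikolas, Kane and Stewart \cite{dks} introduced moment matching along a hidden direction. We hide our instances in the planted constraint satisfaction problems of Feldman, Perkins and Vempala \cite{fpv}, and Lemma \ref{lem:hide} is a variant of their argument. The upper bound borrows two ideas from the geometry of $L_1$: the change of density by stable variables of Maurey--Nikishin factorization \cite{maurey}, and Dor's theorem on copies of $\ell_1$ \cite{dor}. Theorem \ref{th:gap} was suggested by Bourgain's uncomplemented copy of $\ell_1$ in $L_1$ \cite{bourgain}, although the construction is different.

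\section{Statistical framework}\label{sec:frame}

Let $\W_k$ be the simplex of $\mathbb R^k$. The source domain is the distribution of a pair $(X,Y)$ on $\X\times[k]$. We denote by $\mu$ the distribution of $X$ and by $\alpha\in\W_k$ that of $Y$, and we assume $\alpha_{\min}:=\min_i\alpha_i>0$. As in Setting B of \cite{lecestre}, we know $\alpha$ and the Bayes predictor $f:\X\to\W_k$. This covers canonically calibrated predictors, after replacing $X$ by $f(X)$. The distribution $\mu$ is unknown, but we have access to labeled source data.

The density of $Q_i$ with respect to $\mu$ is the known function $q_i=f_i/\alpha_i$. For $\delta\in\mathbb R^k$ we write $Q\delta=\sum_i\delta_iq_i$, and $\|\cdot\|$ is the norm of $L_1(\mu)$. Thus $P_\beta$ has density $Q\beta$, and the separation constant of \cite{lecestre} is
\[
\Delta^*=\inf\Big\{\|Q\delta\|/\|\delta\|_1:\ \delta\ne0,\ \textstyle\sum_i\delta_i=0\Big\}.
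\]

\begin{assumption}\label{hyp}
We have $\Delta^*\ge\Delta$, and the distribution $P$ of the target covariates satisfies $\dtv(P,P_{\beta^*})\le\eps$ for some $\beta^*\in\W_k$. The numbers $\Delta,\eps\in(0,1]$ are known.
\end{assumption}
We call $(f,\alpha,\mu,\beta^*,P)$ an \emph{instance}. It is a \emph{Huber instance} if $P=(1-\eps)P_{\beta^*}+\eps R$ for some distribution $R$. The following standard bound is our statistical benchmark.

\begin{prop}\label{prop:stat}
There is an estimator, based on $n$ source and $n$ target observations, such that under Assumption \ref{hyp} and for $\beta^*\le2\alpha$,
\[
\frac\Delta2\,\E\|\hat\beta-\beta^*\|_1\le\E\,\dtv(P_{\hat\beta},P_{\beta^*})\le2\eps+C_0\sqrt{k/n},
\]
where $C_0$ is an absolute constant.
\end{prop}
See Section \ref{pf:stat} for the proof. All our hard instances satisfy $\beta^*\le2\alpha$. On them, $k/\eps^2$ observations thus suffice for an $\ell_1$-error $O(\eps/\Delta)$.

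\subsection{Statistical queries}

\begin{definition}[\cite{kearns,fgrvx}]
A \emph{query} is a $[0,1]$-valued function of a labeled source observation or of a target observation. If its expectation is $v$, an answer is \emph{admissible} when it lies within $\max\{1/n,\sqrt{v(1-v)/n}\}$ of $v$. An \emph{$(n,T)$-estimator} is a possibly randomized procedure that knows $f,\alpha,\eps,\Delta$, makes at most $T$ adaptive queries, receives arbitrary admissible answers, and returns $\hat\beta\in\W_k$.
\end{definition}
The tolerance is that of an average of $n$ observations, so $n$ plays the role of a sample size. The number $T$ is a lower bound on the running time, and computation between queries is not restricted. The EM algorithm, BBSE and gradient methods use the data only through such averages.

\section{Label shift quantification with few observations}\label{sec:few}

\subsection{The maximum likelihood estimator}
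MLLS maximizes $\beta\mapsto\E_P\log Q\beta$, whose partial derivatives are $G_i(\beta)=\E_P[q_i/Q\beta]$. We obtain an estimate $\hat G_i$ from the query $\beta_iq_i/Q\beta$, which is also the query made by the EM algorithm. Let $e_1,\dots,e_k$ be the canonical basis and $\beta^0$ the uniform vector. Starting from $\beta=\beta^0$, as long as some $\hat G_i$ exceeds $1+5\eps$, we make the Frank--Wolfe step
\[
\beta\leftarrow(1-t)\beta+t\big((1-\eps)e_i+\eps\beta^0\big),\qquad t=\eps^3/k^2 .
\]

\begin{prop}\label{prop:mle}
Let $\eps\le1/10$ and $n\ge k/\eps^3$. This procedure makes at most $(k/\eps)^4$ queries. Under Assumption \ref{hyp}, its output satisfies
\[
\dtv(P_{\hat\beta},P_{\beta^*})\le2\sqrt\eps\qquad\text{and}\qquad\|\hat\beta-\beta^*\|_1\le4\sqrt\eps/\Delta .
\]
\end{prop}
This is the counterpart of (\ref{eq:lecestre}) in the query model. Its proof is given in Section \ref{pf:mle}.

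\subsection{Results}

\begin{theorem}\label{th:barrier}
Let $\eps\le1/10$, $\Delta\le1/11$ and $\eta\in(0,1/2)$. There are arbitrarily large $k$ with the following property. For every $(n,T)$-estimator with $n\le k^{3/2-\eta}$ and $T\le\exp(k^{\eta/3})$, there are admissible answers and a Huber instance satisfying Assumption \ref{hyp}, with $\alpha$ uniform and $\beta^*\le2\alpha$, such that with probability at least $0.9$,
\begin{equation}\label{eq:b1}
\|\hat\beta-\beta^*\|_1\ge\frac1{10}\min\Big\{1,\frac{\eps}{36\Delta^2}\Big\}.
\end{equation}
If $\Delta\le\sqrt\eps/6$, then on the same event
\begin{equation}\label{eq:b2}
\dtv(P_{\hat\beta},P_{\beta^*})\ge\sqrt\eps/85 .
\end{equation}
\end{theorem}
We prove this theorem in Section \ref{pf:barrier}. In the range $k/\eps^3\le n\le k^{3/2-\eta}$, it matches Proposition \ref{prop:mle} in two ways. First, the worst-case total variation error of the best efficient estimator is of order $\sqrt\eps$. Second, an $\ell_1$-error below $1/10$ is attained efficiently when $\eps<\Delta^2/1600$, and cannot be when $\eps\ge36\Delta^2$. By Proposition \ref{prop:stat}, an exhaustive search on the same amount of data has total variation error $O(\eps)$ and tolerates $\eps$ of order $\Delta$. Note that MLLS uses no source data, whereas its competitors may.

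The restriction to statistical queries can be removed under Conjecture 1.5 of \cite{fpv}. Fix a distribution $D$ on $\{\pm1\}^s$ and an assignment of $M$ Boolean variables. A planted clause is a random $s$-tuple of literals, on distinct variables, drawn with probability proportional to the $D$-mass of its vector of values. We need the following case of the conjecture.
\begin{quote}
If $D$ has full support and uniform marginals of order two, then no polynomial-time algorithm using $O(M^{3/2-\eta})$ clauses distinguishes planted clauses from uniform ones with probability $2/3$, for all assignments.
\end{quote}

\begin{coro}\label{coro:csp}
Assume this conjecture, and fix $\eps,\Delta,\eta$ as in Theorem \ref{th:barrier}. No polynomial-time algorithm using at most $k^{3/2-\eta}$ source and target observations has, with probability $3/4$ on every Huber instance satisfying Assumption \ref{hyp} with $k$ large, an error below one quarter of the bound (\ref{eq:b1}). The same holds for (\ref{eq:b2}) when $\Delta\le\sqrt\eps/6$.
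\end{coro}
The reduction is in Section \ref{pf:csp}.

\section{Label shift quantification with polynomially many observations}\label{sec:many}

We now treat $\Delta$ as a constant, as in \cite{lecestre}, and allow $n$ and $T$ to be arbitrary polynomials in $k$. Throughout this section,
\[
\gamma\in(0,1/2],\qquad p=1/(1-\gamma),\qquad m=\lceil(12/\Delta)^{1/\gamma}\rceil .
\]

\subsection{Preliminaries}
For $w\in\W_k$ with positive coordinates, the Bayes predictor for the prior $w$ is the known function $f^w_i=w_iq_i/Qw$. Consider the randomized classifier that outputs $m$ independent labels drawn from $f^w(x)$. Its output has distribution $F^w(x)=f^w(x)^{\otimes m}$ on $[k]^m$.

\begin{definition}
The \emph{confusion matrix of order $m$ at the prior $w$} is the $k^m\times k$ matrix $M_w$ whose $i$-th column is $\E_{Q_i}[F^w]$.
\end{definition}
The columns of $M_w$ are probability vectors, so $\|M_w\delta\|_1\le\|\delta\|_1$. For $m=1$ and $w=\alpha$ we recover the soft confusion matrix of BBSE. The next lemma is the key to our estimator. It says that a number of labels independent of $k$ and $\eps$ retains almost all of the separation, if the prior is well chosen.

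\begin{lemma}\label{lem:key}
Let $\Delta^*\ge\Delta$, $r_0>0$, $\overline\beta\in(0,\infty)^k$ and $B=\|\overline\beta\|_1$. Let $\delta$ be a random vector taking finitely many values, with $\sum_i\delta_i=0$, $|\delta_i|\le\overline\beta_i$ for all $i$, and $\|\delta\|_1\ge r_0$. Define
\begin{equation}\label{eq:prior}
\rho_i=(\E|\delta_i|^p)^{1/p},\qquad w=\frac12\Big(\frac{\rho}{\|\rho\|_1}+\frac{\overline\beta}{B}\Big).
\end{equation}
Then $\E\|M_w\delta\|_1\ge(\Delta r_0/2)^p(2B)^{1-p}$.
\end{lemma}
The proof is in Section \ref{pf:key}.

\subsection{Our estimator}

\emph{Step 1: an envelope for $\beta^*$.} If a bound $\beta^*\le B\alpha$ is known, set $\overline\beta=B\alpha$ and $\eps'=\eps$. Otherwise, return an arbitrary vector if $\eps>\Delta^2/48$, and proceed as follows if not. Let $R=\lceil128\Delta^{-4}\log k\rceil$. For $t=1,\dots,R$, define a prior by
\[
w^t_i\propto\exp\Big(-\sqrt{8\log(k)/R}\,\sum_{t'<t}\hat a^{t'}_i\Big),
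\]
and obtain estimates $\hat a^t_i\in[0,1]$ of $\E_{Q_i}[f_i^{w^t}]$ within $\Delta^2/32$. Let $g=R^{-1}\sum_tf^{w^t}$, and obtain an estimate $\hat h\ge0$ of $\E_P[g]$ within $\eps$ in $\ell_1$. Set $\overline\beta_i=16\hat h_i/\Delta^2+1/k$ and $\eps'=25\eps/\Delta^2$.

\medskip\noindent
\emph{Step 2: a family of priors.} Put $B=\|\overline\beta\|_1$, $\lambda=40\eps'$, $r_0=2\Delta^{-1}(2B)^\gamma\lambda^{1-\gamma}$ and
\[
\mathcal D=\Big\{\delta:\ \textstyle\sum_i\delta_i=0,\ \ |\delta_i|\le\overline\beta_i\text{ for all }i,\ \ r_0\le\|\delta\|_1\le2\Big\}.
\]
Let $\mathcal N\subset\mathcal D$ be a $\lambda/16$-net of $\mathcal D$ in $\ell_1$ with at most $(1+64/\lambda)^k$ points. While $\mathcal N$ is not empty:
\begin{itemize}
\item select the prior $w$ given by (\ref{eq:prior}) for $\delta$ uniform on $\mathcal N$;
\item obtain an estimate $\hat M_w$ of $M_w$, each column being accurate within $\lambda/32$ in $\ell_1$;
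\item remove from $\mathcal N$ all $\delta$ such that $\|\hat M_w\delta\|_1\ge7\lambda/16$.
\end{itemize}

\noindent
\emph{Step 3: a linear program.} For each selected $w$, obtain an estimate $\hat p_w$ of $\E_P[F^w]$ within $\lambda/32$ in $\ell_1$. Return a minimizer $\hat\beta$ of
\[
\max_w\|\hat M_w\beta-\hat p_w\|_1\qquad\text{over }\beta\in\W_k,\ \beta\le\overline\beta .
\]

\subsection{Results}

\begin{theorem}\label{th:upper}
Under Assumption \ref{hyp}, this procedure can be run as an $(n,T)$-estimator with $n,T\le C_1k^{2m}(\eps\Delta\alpha_{\min})^{-4}$, where $C_1$ is an absolute constant.
\begin{itemize}
\item For every $\beta^*\in\W_k$, it satisfies $\|\hat\beta-\beta^*\|_1\le3000\,\Delta^{-3}\eps^{1-\gamma}$.
\item If a bound $\beta^*\le B\alpha$ is known, it satisfies $\|\hat\beta-\beta^*\|_1\le80\,B^\gamma\Delta^{-1}\eps^{1-\gamma}$.
\end{itemize}
\end{theorem}
We prove this theorem in Section \ref{pf:upper}. Neither error bound depends on $k$, and nothing is assumed about $Q_1,\dots,Q_k$ beyond their separation. The second bound is within a factor $O((B/\eps)^\gamma)$ of the benchmark $\eps/\Delta$.

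The theorem bounds the number of queries and not the total running time, since Step 2 manipulates an exponentially large net. When a bound $B$ on the shift ratios is known, however, this step involves only the source domain and is done once. Each new target sample is then handled by a linear program of polynomial size. In this case the method also resists the adversarial contamination left open in \cite{lecestre}: if $\hat p_w$ is an empirical mean, replacing any $\eps n$ observations moves it by at most $2\eps$ in $\ell_1$, which is all that the proof uses.

Our last result shows that the loss $\eps^{-\gamma}$ cannot be removed altogether.

\begin{theorem}\label{th:gap}
There is an absolute constant $c>0$ such that for every integer $C\ge1$ there is $D>0$ with the following property. Let $\Delta\le1/40$ and $\eps\le\Delta^D$. For arbitrarily large $k$, and for every $(k^C,k^C)$-estimator, there are admissible answers and an instance satisfying Assumption \ref{hyp}, with $\alpha_{\min}\ge1/(3k)$ and $\beta^*\le2\alpha$, such that with probability at least $0.9$,
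\[
\|\hat\beta-\beta^*\|_1\ge\eps\,\exp\Big(c\sqrt{\log(1/\eps)\log(1/\Delta)/C}\Big).
\]
\end{theorem}
The proof is in Section \ref{pf:gap}. Taking $\Delta=1/40$ rules out every bound of the form $K(\Delta)\,\eps\log^A(1/\eps)$ for estimators with a polynomial budget. Unlike those of Theorem \ref{th:barrier}, these instances use contamination in total variation and need not be Huber instances.

\section{Conclusion}
The square root in the robustness guarantee of MLLS is a computational barrier below $k^{3/2}$ observations. For separated classes and polynomial budgets, the exponent of $\eps$ can be brought arbitrarily close to one, but the statistical rate remains out of reach. We leave three questions open. Can the priors of Step 2 be found in polynomial time? Can the exponent $m$ be made independent of $\Delta$? Do the lower bounds persist when $\mu$ is known exactly?

\begin{thebibliography}{99}
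\bibitem{alexandari} A. Alexandari, A. Kundaje and A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. \emph{ICML}, 2020.
\bibitem{baraud} Y. Baraud and L. Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 2018.
\bibitem{bourgain} J. Bourgain. A counterexample to a complementation problem. \emph{Compositio Math.} 43, 133--144, 1981.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{comptonli} S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
\bibitem{ratio} S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
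\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{dor} L. Dor. On projections in $L_1$. \emph{Ann. of Math.} 102, 1975.
\bibitem{dussap} B. Dussap, G. Blanchard and B.-E. Ch\'erief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. \emph{ECML PKDD}, 2023.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{fpv} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47, 2018. arXiv:1311.4821.
\bibitem{garg} S. Garg, Y. Wu, S. Balakrishnan and Z. Lipton. A unified view of label shift estimation. \emph{NeurIPS}, 2020.
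\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{lecestre} A. Lecestre. Non-asymptotic analysis of label shift quantification: robustness and calibration. arXiv:2502.03174, 2025.
\bibitem{lipton} Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem{maurey} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{saerens} M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Comput.} 14, 2002.
\bibitem{szarek} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 1976.
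\bibitem{vdv} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\appendix

\section{Proofs of Sections \ref{sec:frame} and \ref{sec:few}}

Both lower bounds use the following setting. Let $\mathbb G$ be a group isomorphic to $\mathbb F_2^d$, written additively, and let $z$ be uniform on $\mathbb G^{[s]\times[N]}$. A \emph{row} is an element $(i_j,g_j)_{j\le s}$ of $([N]\times\mathbb G)^s$. Its \emph{pattern} is $v_z=(g_j+z_{j,i_j})_{j\le s}\in\mathbb G^s$. Distributions on $\mathbb G^s$ are identified with their densities with respect to the uniform distribution. If a row has density $A(v_z)$, then its indices $i_j$ are uniform, and its pattern is independent of them with distribution $A$.

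A function on $\mathbb G^s$ is \emph{$r$-silent} if it is orthogonal to every function of at most $r$ coordinates.

\begin{lemma}\label{lem:hide}
Let $F$ be $r$-silent. Let $x$ be a uniform row and $\omega$ an independent random variable, and let $\phi(\omega,x)\in[-1,1]$. Set $D(z)=\E_{\omega,x}[\phi(\omega,x)F(v_z(x))]$. For $\ell\ge2$ with $\ell^d\le N$,
\[
\mathbb P_z\Big(|D(z)|>C_F(\ell^d/N)^{(r+1)/2}\Big)\le e^{-\ell},
\]
where $C_F$ depends only on $F$.
\end{lemma}
This lemma is proved in Section \ref{pf:hide}.

We specify a source domain through $\mu$ and $f$, by drawing $X\sim\mu$ and then $Y\sim f(X)$. Then $f$ is the Bayes predictor, $\alpha=\E_\mu f$, and
\begin{equation}\label{eq:ratio}
Q\delta(x)=\sum_yf_y(x)\,\delta_y/\alpha_y .
\end{equation}
A source query $\phi$ has the same expectation as the $[0,1]$-valued function $\sum_yf_y\,\phi(\cdot,y)$ under $\mu$. For a function $u$ on a finite set, $\av u$ denotes the average of $|u|$. We use Khintchine's inequality $\E|\sum_j\sigma_ja_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\sigma_j$ \cite{szarek}.

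\subsection{Proof of Proposition \ref{prop:stat}}\label{pf:stat}
Let $\mathcal A$ be the class of the sets $\{Q\delta>0\}$, and let $\mu_n,P_n$ be the empirical distributions. Let $\hat\beta$ minimize, up to $1/n$,
\[
\Phi(\beta)=\sup_{A\in\mathcal A}|\mu_n(\mathbf 1_AQ\beta)-P_n(A)|\qquad\text{over }\beta\in\W_k,\ \beta\le2\alpha .
\]
Let $Z$ be the sum of $\sup_{A,\beta}|(\mu_n-\mu)(\mathbf 1_AQ\beta)|$ and $\sup_A|P_n(A)-P(A)|$. The functions $\mathbf 1_A$ and $Q\beta\in[0,2]$ form VC-subgraph classes of index $O(k)$. Hence $\E Z=O(\sqrt{k/n})$, by the uniform entropy bounds of \cite[Theorems 2.6.7 and 2.14.1]{vdv}. The total variation distance between two mixtures is attained on $\mathcal A$, so
\[
\dtv(P_{\hat\beta},P_{\beta^*})\le\Phi(\hat\beta)+\Phi(\beta^*)+2Z\le2\eps+4Z+1/n .
\]
The other inequality is the definition of $\Delta^*$.\qed

\subsection{Proof of Proposition \ref{prop:mle}}\label{pf:mle}
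All iterates satisfy $\beta_i\ge\eps/k$. Thus $n\beta_i\ge\eps^{-2}$ and $|\hat G_i-G_i|\le\eps\max\{1,G_i\}$.

If $\hat G_i>1+5\eps$, then $G_i\ge(1+5\eps)/(1+\eps)$, and so $(1-\eps)G_i-1\ge2\eps$. The step multiplies $Q\beta$ by $1+tW$, where $-1\le W\le k/\eps$ and $\E_PW\ge2\eps$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the quantity $\E_P\log(Q\beta/Q\beta^0)$ increases by at least $2\eps t-t^2k^2/\eps^2=\eps^4/k^2$. It starts at $0$ and never exceeds $\log k$. The number of queries is therefore at most $k(1+k^2\eps^{-4}\log k)\le(k/\eps)^4$.

At termination, $G_i(\hat\beta)\le(1+5\eps)/(1-\eps)\le1+7\eps$ for all $i$. Let $g$ be the $\mu$-density of the measure $P\wedge P_{\beta^*}$. Then $\int g\,d\mu\ge1-\eps$ and $\int g^2/Q\hat\beta\,d\mu\le\E_P[Q\beta^*/Q\hat\beta]\le1+7\eps$. By the Cauchy--Schwarz inequality,
\[
\|g-Q\hat\beta\|^2\le\int\frac{(g-Q\hat\beta)^2}{Q\hat\beta}\,d\mu\le1+7\eps-2(1-\eps)+1=9\eps .
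\]
Hence $\|Q\hat\beta-Q\beta^*\|\le3\sqrt\eps+\eps\le4\sqrt\eps$, which gives both bounds.\qed

\subsection{Proof of Theorem \ref{th:barrier}}\label{pf:barrier}
Let $s$ be the largest odd integer not exceeding $\min\{1/\eps,1/(36\Delta^2)\}$. Then $s\ge3$, and $s$ is at least half of this minimum. Let $a=\eps s/(2(1-\eps))\le1$. We use the multiplicative group $\mathbb G=\{\pm1\}$ and write $\tau(v)=s^{-1}\sum_jv_j$.

\medskip\noindent\emph{Two pairwise uniform patterns.}
Let $A'$ be the distribution of a vector that equals $(-1,\dots,-1)$ with probability $1/(s+1)$, and is otherwise uniform on $\{\sum_jv_j=1\}$. Let $A_0=(1+A')/2$. Let $R$ be the distribution of independent signs with mean $-1/2$. Direct computation gives
\[
\E_{A_0}\tau=0,\quad\E_{A_0}\tau^2=\frac1s,\quad\E_{A_0}\tau^3=-\frac{s-1}{2s^2},\qquad\E_R\tau=-\frac12,\quad\E_R\tau^2=\frac1s+\frac{s-1}{4s}.
\]
Define the distribution $A_1=(1-\eps)(1+a\tau)A_0+\eps R$. Since $(1-\eps)a=\eps s/2$,
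\[
\E_{A_1}\tau=\frac\eps2-\frac\eps2=0,\qquad\E_{A_1}\tau^2=\frac1s-\frac{\eps(s-1)}{4s}+\frac{\eps(s-1)}{4s}=\frac1s .
\]
An exchangeable distribution with these two moments has $\E v_j=\E v_jv_{j'}=0$ for $j\ne j'$. So $A_0-1$ and $A_1-1$ are $2$-silent.

\medskip\noindent\emph{The instances.}
The classes are the triples $(j,i,\sigma)\in[s]\times[N]\times\{\pm1\}$, so that $k=2sN$. There are two kinds of covariates.
\begin{itemize}
\item A \emph{pair} $(j,i)$, at which $f$ is uniform on the two classes $(j,i,\pm1)$.
\item A \emph{row} $(i_j,\sigma_j)_{j\le s}$, at which $f$ is uniform on the $s$ classes $(j,i_j,\sigma_j)$.
\end{itemize}
For a distribution $A$ on $\mathbb G^s$, let $\nu_z[A]$ be the equal mixture of a uniform pair and a row with density $A(v_z)$. The instance indexed by $z$ is
\[
\mu=\nu_z[A_0],\qquad\beta^*_{j,i,\sigma}=(1+a\sigma z_{j,i})/k,\qquad P=\nu_z[A_1].
\]
As $A_0$ has uniform marginals, $\alpha$ is uniform. In particular, $f$ and $\alpha$ do not depend on $z$. By (\ref{eq:ratio}), $P_{\beta^*}=\nu_z[(1+a\tau)A_0]$, and therefore $P=(1-\eps)P_{\beta^*}+\eps\nu_z[R]$.

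To bound $\Delta^*$, write $k\delta_{j,i,\sigma}=e_{j,i}+\sigma o_{j,i}$, so that $\|\delta\|_1\le\av e+\av o$. We have $A_0\ge1/2$, and uniform rows are invariant under a global change of signs. Hence
\[
\|Q\delta\|\ge\frac12\av e+\frac14\,\E\Big|\frac1s\sum_j\sigma_jo_{j,i_j}\Big|\ge\frac12\av e+\frac{\av o}{4\sqrt{2s}},
\]
where the expectation is over a uniform row. Thus $\Delta^*\ge1/(6\sqrt s)\ge\Delta$.

\medskip\noindent\emph{The estimator learns nothing about $z$.}
Let $\nu_0=\nu_z[1]$, which does not depend on $z$. The \emph{null answer} to a query is its expectation when $\mu=P=\nu_0$. We give the null answer whenever it is admissible, and the exact answer otherwise.

Fix the randomness of the estimator and run it with null answers. This produces at most $T$ queries and an output $\tilde\beta$, none of which depends on $z$. Apply Lemma \ref{lem:hide} with $d=1$, $r=2$ and $\ell=N^{\eta/2}$. Except with probability $Te^{-\ell}=o(1)$ over $z$, all these null answers are within $O(N^{-3/2+3\eta/4})$ of the truth. This is at most $1/n$ for large $N$, and then $\hat\beta=\tilde\beta$.

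Each $(j,i)$ such that $z_{j,i}(\tilde\beta_{j,i,1}-\tilde\beta_{j,i,-1})\le0$ contributes at least $2a/k$ to $\|\tilde\beta-\beta^*\|_1$. These $k/2$ events are independent and have probability at least $1/2$. With probability $1-o(1)$, at least $k/5$ of them occur, and then
\[
\|\hat\beta-\beta^*\|_1\ge\frac{2a}5\ge\frac{\eps s}5,\qquad\dtv(P_{\hat\beta},P_{\beta^*})\ge\frac{\|\hat\beta-\beta^*\|_1}{12\sqrt s}\ge\frac{\eps\sqrt s}{60}.
\]
The first inequality implies (\ref{eq:b1}). If $\Delta\le\sqrt\eps/6$, then $s\ge1/(2\eps)$ and the second implies (\ref{eq:b2}). By Fubini's theorem, for large $N$ these bounds hold with probability at least $0.9$ for some fixed $z$.\qed

\subsection{Proof of Corollary \ref{coro:csp}}\label{pf:csp}
We keep the notation of Section \ref{pf:barrier}. An algorithm contradicting the corollary satisfies $\|\hat\beta-\beta^*\|_1<\eps s/20\le a/10$ with probability $3/4$ on the instances above.

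Consider clauses of length $2s$ on the $sN$ variables $(j,i)$, with $D=A_0\otimes A_1$. This distribution has full support and is pairwise uniform. Keep a clause if, for every $j$, its variables in positions $j$ and $s+j$ belong to $\{j\}\times[N]$. This happens with probability bounded away from zero. If the clauses are planted with assignment $z$, the first half of a kept clause is a row with density $A_0(v_z)$, and the second half is a row with density $A_1(v_z)$. We use only one half of each clause, and we draw the pairs and the labels ourselves. In this way $O(k^{3/2-\eta})$ clauses simulate the input of the algorithm, which we run with its time bound enforced.

Let $\hat z_{j,i}\in\{\pm1\}$ be the sign of $\hat\beta_{j,i,1}-\hat\beta_{j,i,-1}$, and let $\kappa_j=N^{-1}\sum_i\hat z_{j,i}z_{j,i}$. If $\|\hat\beta-\beta^*\|_1<a/10$, fewer than a tenth of the signs are wrong, so $\sum_j(1-\kappa_j)<s/5$. Then more than $2s/3\ge2$ indices $j$ satisfy $\kappa_j\ge2/5$.

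The value of $\E_{A_0}\tau^3$ gives $\E_{A_0}[v_1v_2v_3]=-1/(2(s-2))$. For a fresh source row, the product of three distinct coordinates $j,j',j''$ of $v_{\hat z}$ thus has mean $-\kappa_j\kappa_{j'}\kappa_{j''}/(2(s-2))$. For uniform clauses, it has mean zero. Testing all triples on a constant number of fresh rows distinguishes the two cases with probability larger than $2/3$, which contradicts the conjecture.\qed

\section{Proofs of Section \ref{sec:many}}

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}
Let $S=\|\rho\|_1$, so that $S\ge\E\|\delta\|_1\ge r_0$. Independently of $\delta$, draw $X\sim P_w$, and given $X$ draw $Y_1,\dots,Y_m$ independently from $f^w(X)$. Each $Y_j$ has distribution $w$. We write $\|\cdot\|_p$ for the $L_p$-norm with respect to all this randomness, including $\delta$. Set
\[
u(i)=\frac{\delta_i}{w_i},\qquad V=\E[u(Y_1)\mid\delta,X]=\frac{Q\delta(X)}{Qw(X)},\qquad V'=\E[V\mid\delta,Y_1,\dots,Y_m].
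\]
The two terms in the definition of $w$ give
\begin{equation}\label{eq:u}
|u|\le2B\qquad\text{and}\qquad\|u(Y_1)\|_p^p=\sum_i\rho_i^pw_i^{1-p}\le2^{p-1}S^p .
\end{equation}

\noindent\emph{The separation passes from $L_1$ to $L_p$.}
Let $\delta^1,\delta^2,\dots$ be the values of $\delta$, with probabilities $\pi_1,\pi_2,\dots$. Let $\theta_1,\theta_2,\dots$ be independent standard symmetric $p$-stable variables. For real numbers $a_l$, the sum $\sum_l\theta_la_l$ is distributed as $(\sum_l|a_l|^p)^{1/p}\theta_1$, and $\E|\theta_1|<\infty$ because $p>1$. The coordinates of $\zeta=\sum_l\theta_l\pi_l^{1/p}\delta^l$ sum to zero, so $\|Q\zeta\|\ge\Delta\|\zeta\|_1$. Taking expectations and dividing by $\E|\theta_1|$, we get
\[
\Delta S\le\int(\E|Q\delta|^p)^{1/p}\,d\mu=\E\Big[\E\big[|V|^p\mid X\big]^{1/p}\Big]\le\|V\|_p .
\]

\noindent\emph{A few labels determine $V$ in $L_p$.}
Let $\bar u=m^{-1}\sum_ju(Y_j)$. By symmetrization given $(\delta,X)$, and since $p\le2$,
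\[
\E\Big|\sum_j(u(Y_j)-V)\Big|^p\le2^p\,\E\Big(\sum_ju(Y_j)^2\Big)^{p/2}\le2^pm\,\E|u(Y_1)|^p .
\]
With (\ref{eq:u}) and $1-1/p=\gamma\le1/2$, this gives $\|\bar u-V\|_p\le3m^{-\gamma}S\le\Delta S/4$. Since $\bar u$ is a function of $(\delta,Y_1,\dots,Y_m)$, Jensen's inequality gives $\|\bar u-V'\|_p\le\|\bar u-V\|_p$. Therefore $\|V'\|_p\ge\Delta S/2$.

\medskip\noindent\emph{Back to $L_1$.}
For $y\in[k]^m$, the coordinate $y$ of $M_w\delta$ is
\[
\int F^w_y\,Q\delta\,d\mu=\E\big[V\,\mathbf 1_{(Y_1,\dots,Y_m)=y}\mid\delta\big].
\]
Hence $\E\|M_w\delta\|_1=\E|V'|$. As $|V'|\le2B$, we conclude that $\E|V'|\ge(2B)^{1-p}\|V'\|_p^p\ge(2B)^{1-p}(\Delta r_0/2)^p$.\qed

\subsection{Proof of Theorem \ref{th:upper}}\label{pf:upper}

\emph{Step 2.} The choice of $r_0$ makes the lower bound of Lemma \ref{lem:key} equal to $\lambda$. Since $\|M_w\delta\|_1\le2$ on $\mathcal D$, a fraction at least $\lambda/4$ of the current $\mathcal N$ satisfies $\|M_w\delta\|_1\ge\lambda/2$. These points are removed, because $\|(\hat M_w-M_w)\delta\|_1\le\lambda/16$. So at most $1+4k\lambda^{-1}\log(1+64/\lambda)$ priors are selected. A removed point satisfies $\|M_w\delta\|_1\ge3\lambda/8$, and the net property yields
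\begin{equation}\label{eq:cover}
\max_w\|M_w\delta\|_1\ge5\lambda/16\qquad\text{for all }\delta\in\mathcal D .
\end{equation}

\noindent\emph{Step 3.} Suppose that some $\beta^\circ\in\W_k$ satisfies $\beta^\circ\le\overline\beta$ and $\dtv(P,P_{\beta^\circ})\le\eps'$. Since $F^w$ takes values in a simplex, $\|\E_P[F^w]-M_w\beta^\circ\|_1\le2\eps'$. The objective at $\beta^\circ$, and hence at $\hat\beta$, is at most $2\eps'+\lambda/16$. For every selected $w$ we get
\[
\|M_w(\hat\beta-\beta^\circ)\|_1\le4\eps'+3\lambda/16<5\lambda/16 .
\]
By (\ref{eq:cover}), $\hat\beta-\beta^\circ\notin\mathcal D$. All the other conditions defining $\mathcal D$ hold, so
\begin{equation}\label{eq:main}
\|\hat\beta-\beta^\circ\|_1<r_0\le80\Delta^{-1}B^\gamma(\eps')^{1-\gamma}.
\end{equation}
Taking $\beta^\circ=\beta^*$ proves the second claim.

\medskip\noindent\emph{Step 1.} The first claim is trivial if $\eps>\Delta^2/48$, so assume the contrary. We first check that
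\begin{equation}\label{eq:all}
\|Q\delta\|\ge\Delta\|\delta\|_1/2\qquad\text{for all }\delta\in\mathbb R^k .
\end{equation}
This is clear if $\delta$ has constant sign. Otherwise, write $\delta=a\beta-b\beta'$ with $a,b>0$ and $\beta,\beta'\in\W_k$ of disjoint supports. Then $\delta=\frac{a+b}2(\beta-\beta')+\frac{a-b}2(\beta+\beta')$, so $\|Q\delta\|\ge(a+b)\Delta-|a-b|$. Also $\|Q\delta\|\ge|\int Q\delta\,d\mu|=|a-b|$. Averaging the two bounds gives (\ref{eq:all}).

For any prior $w$ and independent uniform signs $\sigma_i$, the Cauchy--Schwarz inequality and (\ref{eq:all}) give
\[
\sum_iw_i\,\E_{Q_i}[f^w_i]=\int\frac{\sum_i(w_iq_i)^2}{Qw}\,d\mu\ge\Big(\int\Big(\sum_i(w_iq_i)^2\Big)^{1/2}d\mu\Big)^2\ge\Big(\E\Big\|\sum_i\sigma_iw_iq_i\Big\|\Big)^2\ge\frac{\Delta^2}4 .
\]
The regret bound for exponential weights \cite[Theorem 2.2]{cbl} states that
\[
\min_i\frac1R\sum_t\hat a_i^t\ge\frac1R\sum_t\sum_iw_i^t\hat a^t_i-\sqrt{\frac{\log k}{2R}} .
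\]
The last term is at most $\Delta^2/16$, and the estimation errors cost another $\Delta^2/16$. Hence $\E_{Q_i}[g_i]\ge\Delta^2/8$ for all $i$, and so $\beta^*_i\le8\Delta^{-2}\E_{P_{\beta^*}}[g_i]$.

Since $\|\hat h-\E_{P_{\beta^*}}[g]\|_1\le3\eps$, the coordinatewise minimum of $\beta^*$ and $8\hat h/\Delta^2$ has mass at least $1-24\eps/\Delta^2\ge1/2$. Let $\beta^\circ$ be its normalization. Then $\beta^\circ\le\overline\beta$, $\|\beta^\circ-\beta^*\|_1\le48\eps/\Delta^2$ and $\dtv(P,P_{\beta^\circ})\le\eps'$. Moreover $B\le33/\Delta^2$. By (\ref{eq:main}),
\[
\|\hat\beta-\beta^*\|_1\le48\eps/\Delta^2+80\cdot33\,\Delta^{-3}\eps^{1-\gamma}\le3000\,\Delta^{-3}\eps^{1-\gamma}.
\]

\noindent\emph{The budget.} One query gives an expectation under $P$ within $n^{-1/2}$, or an expectation under $Q_i$ within $n^{-1/2}/\alpha_{\min}$. All the required accuracies hold if $n^{-1/2}\le\alpha_{\min}\min\{\Delta^2/32,\eps k^{-m}\}$. Step 1 uses $(R+1)k$ queries, and each selected prior uses $(k+1)k^m$. The stated bounds on $n$ and $T$ follow.\qed

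\subsection{Proof of Theorem \ref{th:gap}}\label{pf:gap}
The classes will be arranged in levels. The shift is directly visible only at the top level, where it is small enough to be erased by the contamination. It grows by a factor $G$ from each level to the next. The rows that keep the classes separated reveal it only through silent patterns.

Let $G=2^\kappa\ge2$ be the largest power of two with $20G\le1/\Delta$. Then $\frac17\log_2(1/\Delta)\le\kappa\le\log_2(1/\Delta)$. Set
\[
J=\Big\lfloor\sqrt{\log_2(1/\eps)/(13C\kappa)}\Big\rfloor,\quad b=\kappa J,\quad L=2^b=G^J,\quad r=4CJ,\quad K=3J+2,\quad\theta_0=(2L^2)^{-r}.
\]
If $\eps\le\Delta^D$, then $J\ge\lfloor\sqrt{D/(13C)}\rfloor$. We choose $D$ so large that this forces $J\ge1$ and $2^{J/2}\ge12r^2$. In particular $L\ge3r$.

We use rows with $s=L$ and $\mathbb G=\mathbb F_2^b\times\{\pm1\}$. Let $\xi(a,\sigma)=\sigma\mathbf 1_{a=0}$, and let $\tau(v)=L^{-1}\sum_j\xi(v_j)$ for $v\in\mathbb G^L$. The next two lemmas are proved in Sections \ref{pf:gadget} and \ref{pf:compare}.

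\begin{lemma}\label{lem:gadget}
There are functions $A$ and $H$ on $\mathbb G^L$ such that $A-1$ and $H$ are $r$-silent, $A\ge1/2$, $\theta_0|H|\le A$ and $\av{\tau A-H}\le6r^2/L^2$.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $Z,Z'$ be random vectors in $\mathbb R^L$ such that $\sum_j\E\psi(Z_j)=\sum_j\E\psi(Z'_j)$ for all bounded measurable $\psi$. If $Z$ has independent coordinates, then $\E\|Z\|_2\ge(1-1/e)\,\E\|Z'\|_2$.
\end{lemma}

\noindent\emph{The source domain.}
Let $I=[L]\times[N]\times\mathbb F_2^b$. For a function $u$ on $I$, define
\[
(Su)(j,i,a)=L^{-1}\sum_{a'}(-1)^{a\cdot a'}u(j,i,a').
\]
For functions on $I^J$, let $S_l$ denote $S$ acting on the $l$-th factor. Let $z^1,\dots,z^J$ be independent and uniform on $\mathbb G^{[L]\times[N]}$.

The classes are the triples $(l,\iota,\sigma)\in\{0,\dots,J\}\times I^J\times\{\pm1\}$, where $l$ is the level. Thus $k=2(J+1)(L^2N)^J$. There are $K$ kinds of covariates, each of $\mu$-mass $1/K$.
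\begin{itemize}
\item \emph{Pairs of level $l$}, for $0\le l\le J$. Draw $\iota$ uniformly. The predictor is uniform on $(l,\iota,\pm1)$.
\item \emph{The top}. Draw $(\iota,\sigma)$ uniformly. The predictor is the point mass at $(J,\iota,\sigma)$.
\item \emph{Links of level $l$}, for $1\le l\le J$. Draw $(\iota,\sigma)$ uniformly. Write $\iota_l=(j,i,a)$, and let $\iota[a']$ be $\iota$ with this $a$ replaced by $a'$. The predictor gives mass $1/(1+G)$ to $(l-1,\iota,\sigma)$, and mass $G/((1+G)L)$ to $(l,\iota[a'],-\sigma(-1)^{a\cdot a'})$ for each $a'$.
\item \emph{Rows of level $l$}, for $1\le l\le J$. Draw $\omega=(\iota_{l'})_{l'\ne l}$ uniformly, and an independent row $(i_j,(a_j,\sigma_j))_{j\le L}$ with density $A(v_{z^l})$. The predictor is uniform on the $L$ classes $(l,\iota,\sigma_j)$ with $\iota_l=(j,i_j,a_j)$.
\end{itemize}
Since $A$ has uniform marginals, $\alpha$ is constant on each level and does not depend on $z^1,\dots,z^J$. Each level has $\alpha$-mass between $1/K$ and $4/K$. In particular $\alpha_{\min}\ge1/(3k)$.

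\medskip\noindent\emph{Separation.}
For $\delta\in\mathbb R^k$, write $\delta_y/\alpha_y=e_l(\iota)+\sigma o_l(\iota)$ at $y=(l,\iota,\sigma)$. Then $K\|\delta\|_1\le4\sum_l(\av{e_l}+\av{o_l})$. From (\ref{eq:ratio}), the bound $A\ge1/2$ and the symmetry of the signs,
\[
K\|Q\delta\|\ge\sum_{l=0}^J\av{e_l}+\av{o_J}+\sum_{l=1}^J\Big(\frac{\av{o_{l-1}-GS_lo_l}}{1+G}+\frac{W_l}2\Big),\qquad W_l=\E\Big|\frac1L\sum_j\sigma_jo_l(\omega;j,i_j,a_j)\Big|,
\]
where the expectation is over a uniform $\omega$ and a uniform row.

Fix $\omega$. Let $Z_j=o_l(\omega;j,i_j,a_j)$, and let $Z'=(o_l(\omega;j,i,a))_a$ for a uniform $(j,i)$. These vectors satisfy the assumptions of Lemma \ref{lem:compare}. By Parseval's identity, the average of $|S_lo_l(\omega;j,i,a)|$ over $a$ is at most $\|Z'\|_2/L$. Khintchine's inequality then gives
\[
W_l\ge\frac{\E\|Z\|_2}{\sqrt2L}\ge\frac{1-1/e}{\sqrt2}\av{S_lo_l}\ge\frac25\av{S_lo_l}.
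\]
Since $\av{o_{l-1}}\le\av{o_{l-1}-GS_lo_l}+G\av{S_lo_l}$, we get $\sum_l(\av{e_l}+\av{o_l})\le5GK\|Q\delta\|$. Hence $\Delta^*\ge1/(20G)\ge\Delta$.

\medskip\noindent\emph{The shift.}
Define $\theta$ by $\eps=4r^2\theta L^{-J}/K$. We have $\theta\le\theta_0$, because $K\le4r^2$ and
\[
\theta_0L^{-J}=2^{-r(2b+1)-Jb}\ge2^{-13C\kappa J^2}\ge\eps .
\]
Let $x_l(j,i,a)=\xi((a,1)+z^l_{j,i})$. For each $(j,i)$, this function equals $\pm1$ at one value of $a$ and vanishes at the others. Thus $\av{x_l}=1/L$ and $|Sx_l|\equiv1/L$. Put
\[
u_l=\theta G^{J-l}\,x_1\otimes\dots\otimes x_l\otimes Sx_{l+1}\otimes\dots\otimes Sx_J,\qquad\beta^*_{l,\iota,\sigma}=\alpha_{l,\iota,\sigma}\,(1+\sigma u_l(\iota)).
\]
As $|u_l|\le\theta\le1$, we have $\beta^*\in\W_k$ and $\beta^*\le2\alpha$. Since $u_{l-1}=GS_lu_l$, the density $Q\beta^*$ equals $1$ on pairs and on links. It equals $1+\sigma u_J(\iota)$ on the top. On rows of level $l$ it equals $1+\theta c_l(\omega)\tau(v_{z^l})$, where
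\[
c_l=G^{J-l}\bigotimes_{l'<l}x_{l'}\otimes\bigotimes_{l'>l}Sx_{l'},\qquad|c_l|\le1,\qquad\av{c_l}=G^{J-l}L^{1-J}.
\]
Note that $c_l$ does not depend on $z^l$.

\medskip\noindent\emph{The contamination.}
Let $P$ coincide with $\mu$ on pairs, on links and on the top. On rows of level $l$, let $P$ have mass $1/K$ and conditional density $A(v_{z^l})+\theta c_l(\omega)H(v_{z^l})$ with respect to the uniform distribution. This is a probability density by Lemma \ref{lem:gadget}. Since $\sum_{l=1}^JG^{J-l}\le L$,
\[
2K\,\dtv(P,P_{\beta^*})=\av{u_J}+\theta\sum_{l=1}^J\av{c_l}\av{\tau A-H}\le\theta L^{-J}(1+6r^2)\le2K\eps .
\]
So Assumption \ref{hyp} holds.

\medskip\noindent\emph{The lower bound.}
Let $\nu_0$ be the distribution $\mu$ with $A$ replaced by $1$. Define the null answers and the output $\tilde\beta$ as in Section \ref{pf:barrier}. The error of a null answer is $1/K$ times a sum of at most $2J$ terms. Conditionally on $(z^{l'})_{l'\ne l}$, each term of level $l$ has the form treated in Lemma \ref{lem:hide}. Indeed, either $F=A-1$, or $F=H$ and the factor $\theta c_l$ is absorbed in $\phi$.

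Take $d=b+1$ and $\ell=N^{1/(2d)}$, and let $N\to\infty$ with all other parameters fixed. Except with probability $2Jk^Ce^{-\ell}=o(1)$, all the errors are $O(N^{-(r+1)/4})=o(k^{-C})$, and then $\hat\beta=\tilde\beta$.

At level $0$ we have $|u_0|\equiv\theta L^{1-J}$. Let $\tilde s(\iota)\in\{\pm1\}$ be the sign of $\tilde\beta_{0,\iota,1}-\tilde\beta_{0,\iota,-1}$. The signs of $u_0(\iota)$ are centered, and two of them are uncorrelated unless the first factors of their indices share the same $(j,i)$. The average of $\tilde s\cdot\operatorname{sign}(u_0)$ thus has mean zero and variance at most $1/(LN)$. With probability $1-o(1)$, at least a third of the signs $\tilde s(\iota)$ are wrong. Since level $0$ has $\alpha$-mass at least $1/K$, we then have
\[
\|\hat\beta-\beta^*\|_1\ge\frac{\theta L^{1-J}}{3K}=\frac{L}{12r^2}\,\eps\ge2^{\kappa J/2}\,\eps .
\]
Finally, $\kappa J\ge\frac12\sqrt{\kappa\log_2(1/\eps)/(13C)}$ and $\kappa\ge\frac17\log_2(1/\Delta)$. Fixing $z^1,\dots,z^J$ by Fubini's theorem completes the proof.\qed

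\section{Auxiliary results}

\subsection{Proof of Lemma \ref{lem:hide}}\label{pf:hide}
Expand $F=\sum_\chi\hat F(\chi)\chi$ in the characters $\chi=(\chi_j)_{j\le s}$ of $\mathbb G^s$. If $\hat F(\chi)\ne0$, the set $\Sigma$ of indices $j$ for which $\chi_j$ is nontrivial has size $t\ge r+1$. We have $D=\sum_\chi\hat F(\chi)D_\chi$, where
\[
D_\chi(z)=N^{-t}\sum_{i\in[N]^\Sigma}a(i)\prod_{j\in\Sigma}\chi_j(z_{j,i_j}),\qquad a(i)=\E\big[\phi\,\chi(g)\mid(i_j)_{j\in\Sigma}=i\big]\in[-1,1].
\]
Distinct $i$ give distinct characters of $z$, so $\|D_\chi\|_2\le N^{-t/2}$. Moreover, $D_\chi$ is a polynomial of degree at most $dt$ in independent uniform signs. Bonami's inequality \cite[Theorem 9.21]{odonnell} gives
\[
\|D_\chi\|_\ell\le\ell^{dt/2}\|D_\chi\|_2\le(\ell^d/N)^{(r+1)/2}.
\]
We conclude by the triangle inequality and Markov's inequality, with $C_F=e\sum_\chi|\hat F(\chi)|$.\qed

\subsection{Proof of Lemma \ref{lem:gadget}}\label{pf:gadget}
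By the Markov brothers' inequality, a polynomial $\pi$ of degree at most $r$ satisfies $|\pi'(0)|\le2r^2\max_{[0,1]}|\pi|$. By the Hahn--Banach theorem, there is a signed measure $\Lambda$ on $[0,1]$, of total variation norm at most $2r^2$, such that $\pi'(0)=\int\pi\,d\Lambda$ for all such $\pi$.

For $t\in[0,1]$, let $U_t^\pm$ be the density on $\mathbb G^L$ of independent coordinates, each equal to $(0,\pm1)$ with probability $t$ and otherwise uniform. The derivative of $U_t^+-U_t^-$ at $t=0$ is $2L^2\tau$. Define
\[
h=\frac1{2L^2}\int(U_t^+-U_t^-)\,d\Lambda(t),\qquad H=\tau-h .
\]
Then $\av h\le2r^2/L^2\le1/4$. If $\psi$ depends on at most $r$ coordinates, its expectation under $U_t^\pm$ is a polynomial in $t$ of degree at most $r$. Hence $h$ and $\tau$ have the same inner product with $\psi$, and $H$ is $r$-silent.

Let $\Pi$ be the orthogonal projection onto the span of the characters involving at most $r$ coordinates. There are at most $(2L^2)^r=1/\theta_0$ such characters, so $\theta_0\|\Pi|h|\|_\infty\le\av h$. Set
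\[
A=1+\theta_0\big(|h|-\Pi|h|\big).
\]
Then $A-1$ is $r$-silent. We have $A\ge3/4+\theta_0|h|\ge\theta_0|H|$, because $|\tau|\le1$ and $\theta_0\le1/2$. Finally, $\av{\tau A-H}\le\av{A-1}+\av h\le3\av h\le6r^2/L^2$.\qed

\subsection{Proof of Lemma \ref{lem:compare}}\label{pf:compare}
For $t>0$, let $M=\sum_j\E(1-e^{-tZ_j^2})$, which has the same value for $Z'$. By independence for $Z$, and by subadditivity of $x\mapsto1-e^{-x}$ for $Z'$,
\[
\E\big(1-e^{-t\|Z\|_2^2}\big)\ge1-e^{-M}\ge(1-1/e)\min\{1,M\}\ge(1-1/e)\,\E\big(1-e^{-t\|Z'\|_2^2}\big).
\]
It remains to integrate against $t^{-3/2}\,dt$, since $\int_0^\infty(1-e^{-tx^2})\,t^{-3/2}\,dt=2\sqrt\pi\,|x|$.\qed

\end{document}
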